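# Maximum-Privacy Distributed Bayesian Detection over Gaussian Wiretap Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a parallel network in which $n$ sensors make conditionally i.i.d. observations of a binary hypothesis, and each transmits one real symbol under an average power constraint. A fusion center and an informed eavesdropper both receive every symbol in Gaussian noise, with noise variances in the ratio $\theta:1$. There is no key, common randomness, or feedback. We require the minimal Bayesian risk of the eavesdropper to equal exactly the risk of its best guess from the prior, which we assume to be unique. For every $\theta\in(0,1)$, we prove that the least Bayesian risk of the fusion center is $\exp(-n^{\kappa(\theta)+o(1)})$. The exponent $\kappa(\theta)\in(0,1)$ is determined by the largest eigenvalue of an explicit integral operator. It does not depend on the sensor quality, prior, costs, or power budget. Thus any noise advantage permits vanishing detection error under maximum privacy. If $\theta\ge1$, or if the symbols obey a fixed peak constraint, the risk stays bounded away from zero. The design and the converse both follow from the solution of a free-boundary problem in the complex plane.**

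***Index Terms*—Bayesian risk, Gaussian wiretap channel, parallel distributed detection, physical-layer secrecy, truncated Hilbert transform.**

## I. INTRODUCTION

A wireless sensor network broadcasts its findings to anyone within range. For a single transmitter, wiretap coding turns any advantage in signal-to-noise ratio into reliable and secret communication [2], [3]. Such a code correlates many channel inputs. Remote sensors which act independently cannot do this, and small leaks from different sensors accumulate at the eavesdropper.

Li and Oechtering [1] proposed to measure privacy in distributed detection by the minimal Bayesian risk of an informed eavesdropper. The strongest guarantee in this metric, *maximum privacy*, says that interception does not lower this risk at all. In a two-sensor example, they observed that an intercepted message can meet this guarantee and still help the fusion center. The example relies on a second link which is secure.

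Other approaches are surveyed in [4]. They restrict the eavesdropper to observing channel activity [5], optimize quantizers under a divergence constraint [6], or use parameters unknown to the eavesdropper [7], [8]. The closest results are those of Guo *et al.* [9], [10]. They showed that asymptotically perfect secrecy and detection are compatible when the eavesdropper's links are noisy and the fusion center's links are noiseless. Different models, with block coding at one observer or a key shared by the sensors, are treated in [11], [12].

We consider the case where every link is intercepted and both receivers are noisy, and ask three questions. How large a noise advantage is needed for vanishing error under maximum privacy? How fast can the error decay? Which signals achieve this decay? For Gaussian links with an average power constraint, Theorem 1 shows that any advantage suffices and identifies the exact exponent of the stretched-exponential decay. Its proof gives an explicit design.

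The converse uses a sharp inequality between the Hellinger distance at one noise level and the total variation distance at a higher level (Theorem 2). Comparisons at a single noise level, for compactly supported mixing laws, appear in [13], [14]. Several of our tools are classical. Oscillating perturbations are standard in deconvolution [15], as is the conformal parametrization of free boundaries. Entire functions of prescribed growth are obtained by the Hörmander–Bombieri method [18]. Our integral operator comes from a truncated Hilbert transform, whose analogue on the line is studied in [17]. Hardy's uncertainty principle [16] suggested the threshold $\theta=1$, although the proofs do not use it.

Section II gives the model, Section III states and proves the results, Section IV evaluates the exponent, and Section V concludes. We write $\varphi_s$ for the $\mathcal N(0,s)$ density, extended to complex arguments, and $z=x+iy$. The letter $C$ denotes positive constants which may change from line to line and do not depend on $n$ or on the large parameter $N$.

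## II. DISTRIBUTED DETECTION OVER GAUSSIAN WIRETAP LINKS

The hypothesis $H\in\{0,1\}$ has positive prior probabilities $p_H(h)$. Given $H$, the observations $Y_1,\dots,Y_n$ are i.i.d., and their two conditional laws differ. Sensor $j$ applies a randomized strategy to $Y_j$ and transmits $X_j\in\mathbb R$. Strategies may depend on $j$ and $n$, and their randomizations are independent. For a fixed $\mathcal P>0$, they satisfy $\mathbb E[X_j^2\mid H=h]\le\mathcal P$.

The fusion center and the eavesdropper receive, respectively,
$$V_j=X_j+\sqrt\theta\,G_j,\qquad Z_j=X_j+G_j',\qquad j=1,\dots,n,$$
where the noises are independent standard Gaussian variables. Both receivers know all strategies.

Their detection costs $c_F(u,h)$ and $c_E(u,h)$ are zero for $u=h$ and positive otherwise. Let $r_F$ and $r_E^{\min}$ be the Bayesian risks of their optimal decision rules. Label the hypotheses so that
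$$\Lambda=\frac{p_H(0)c_E(1,0)}{p_H(1)c_E(0,1)}\ge1 .$$
Without observations, the eavesdropper guesses $0$ and has risk $\gamma=p_H(1)c_E(0,1)$.

## III. THE MAXIMUM-PRIVACY DETECTION PROBLEM

### A. Problem Formulation

We study the privacy-constrained problem of [1] at its highest privacy level:
$$r_n^*=\inf\{r_F:\ r_E^{\min}=\gamma\}.$$
Let $Q_{j,h}$ be the law of $X_j$ given $H=h$, and put
$$\ell_j=\log\sup_x\frac{Q_{j,1}*\varphi_1(x)}{Q_{j,0}*\varphi_1(x)}\ge0 .$$

**Proposition 1:** A design has $r_E^{\min}=\gamma$ if and only if $\sum_j\ell_j\le\log\Lambda$. Moreover, $\|(Q_{j,1}-Q_{j,0})*\varphi_1\|_1\le2\ell_j$.

*Proof:* Let $F_h$ be the density of $(Z_1,\dots,Z_n)$ given $h$. Then $r_E^{\min}=\gamma\int\min(\Lambda F_0,F_1)$. This equals $\gamma$ exactly when $F_1\le\Lambda F_0$. Both densities are products of positive continuous factors, which gives the first claim. For densities with $f_1\le e^\ell f_0$, we have $\int(f_1-f_0)_+\le1-e^{-\ell}\le\ell$, which gives the second. ∎

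If $\Lambda=1$, the constraint forces $Q_{j,0}=Q_{j,1}$ and nothing can be communicated. We therefore assume $\Lambda>1$.

For densities $f_0,f_1$, define
$$\Delta(f_0,f_1)=\int\frac{(f_1-f_0)^2}{f_0+f_1}.$$
Let $\Delta_j$ be this quantity for the two conditional densities of $V_j$, and let $\rho_j=\int\sqrt{f_0f_1}$ be their affinity. The standard Bhattacharyya bounds are
$$\frac{\Delta_j}4\le1-\rho_j\le\frac{\Delta_j}2,\qquad C^{-1}\prod_j\rho_j^2\le r_F\le C\prod_j\rho_j. \tag{1}$$

### B. The Optimal Decay of the Bayesian Risk

For $0<b<c<\pi$, let $\lambda(b,c)$ be the largest eigenvalue of the operator $f\mapsto\frac1\pi\int_0^bK_c(\cdot,t')f(t')\,dt'$ on $L^2(0,b)$, where
$$K_c(t,t')=1+\frac1\pi\int_c^\pi\frac{\sin^2\chi\,d\chi}{(\cos t-\cos\chi)(\cos t'-\cos\chi)}. \tag{2}$$
Lemma 1 below shows that for every $\theta\in(0,1)$ there is a unique $\kappa=\kappa(\theta)\in(0,1)$ with
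$$\lambda\Big(\frac\pi2(1-\kappa),\frac\pi2\Big)=\theta . \tag{3}$$
We write $\psi=1-\kappa$.

**Theorem 1:** Suppose that $\Lambda>1$.

1) If $0<\theta<1$, then for every $\eta>0$ and all sufficiently large $n$,
$$\exp(-n^{\kappa+\eta})\le r_n^*\le\exp\Big(-\frac{n^\kappa}{(\log n)^6}\Big). \tag{4}$$
The lower bound holds even without the power constraint. The upper bound is attained by identical strategies of average power $O(1/\log n)$. Under these strategies, the eavesdropper's two conditional laws are at total variation distance $O(1/\log^2n)$.

2) If $\theta\ge1$, or if a fixed peak constraint $|X_j|\le x_{\max}$ is added, then $\inf_n r_n^*>0$.

**Theorem 2:** Let $0<\theta<1$ and $0<\eta<\psi$. There is $C=C(\theta,\eta)$ such that all probability measures $P,Q$ on $\mathbb R$ satisfy
$$\Delta(P*\varphi_\theta,Q*\varphi_\theta)\le C\,\|(Q-P)*\varphi_1\|_1^{\psi-\eta}. \tag{5}$$
No such inequality holds with an exponent larger than $\psi$.

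*Remark 1:* A natural heuristic predicts a different answer. A ripple of frequency $\xi$ in the input density is attenuated by $e^{-\xi^2/2}$ at the eavesdropper, and privacy requires this to be about $1/n$. The fusion center then collects $\sum_j\Delta_j\approx n^{1-2\theta}$, which suggests that a 3 dB advantage is necessary. Our design does better by cutting a deep notch in the input density. Inside the notch, the fusion center sees the ripple against a very small background.

### C. A Potential Associated with the Two Links

Throughout Sections III-C to III-E, $0<\theta<1$.

*1) The Eigenvalue Problem:* Parametrize the unit circle by $t\in(-\pi,\pi]$, with measure $dm=dt/2\pi$. For real $f\in L^2(dm)$, the function
$$Sf(\zeta)=\int\frac{e^{it}+\zeta}{e^{it}-\zeta}f(t)\,dm(t),\qquad|\zeta|<1,$$
has boundary values $f+i\mathcal Cf$, where
$$\mathcal Cf(\chi)=\mathrm{p.v.}\int\cot\frac{\chi-t}2\,f(t)\,dm(t).$$
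The operator $\mathcal C$ reverses parity and satisfies $\mathcal C^*=-\mathcal C$ and $\mathcal C^2f=-f+\int f\,dm$. For even and odd $f$, respectively,
$$\mathcal Cf(\chi)=\frac1\pi\int_0^\pi\frac{f(t)\sin\chi}{\cos t-\cos\chi}dt,\qquad \mathcal Cf(\chi)=\frac1\pi\int_0^\pi\frac{f(t)\sin t}{\cos t-\cos\chi}dt. \tag{6}$$
These formulas give two sign rules for nonzero $f$.

- **(S1)** If $f$ is even or odd and $f\ge0$ on $(0,\pi)$, then within $(0,\pi)$, $\mathcal Cf$ is negative to the left of the support of $f$ and positive to its right.
- **(S2)** If $f\ge0$ on the circle, then $(\mathcal Cf)'<0$ outside its support.

Define the sets $B=\{|t|<b\}$, $M=\{b<|t|<c\}$, and $A=\{|t|>c\}$. For $f$ supported in $B$, let
$$Tf=1_B\Big(\int f\,dm-\mathcal C(1_A\mathcal Cf)\Big).$$
This operator is compact and self-adjoint, and
$$\langle Tf,f\rangle=\Big(\int f\,dm\Big)^2+\int_A(\mathcal Cf)^2dm=\|f\|^2-\int_{|t|<c}(\mathcal Cf)^2dm. \tag{7}$$
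By (6), its even part has the kernel (2). Its odd part has the kernel obtained from (2) by deleting the term $1$ and replacing $\sin^2\chi$ by $\sin t\sin t'$. Both kernels are positive on $(0,b)^2$. By the Perron–Frobenius–Jentzsch theorem, each part has a simple largest eigenvalue with an eigenfunction positive on $(0,b)$. These eigenvalues are denoted by $\lambda=\lambda(b,c)$ and $\lambda_o$.

Let $v$ be the even eigenfunction, normalized by $v(b-)=\sqrt2$ and extended by zero. Put
$$y_0=\int v\,dm,\qquad L=\mathcal Cv(c),\qquad u=1_A\mathcal Cv,\qquad g=\mathcal Cv-u,$$
$$\omega=\frac{y_0-\mathcal Cu}{\lambda},\qquad p=\omega-v .$$
The eigenvalue equation says that $p=0$ on $B$. By (S1), $\mathcal Cv>0$ on $(b,\pi)$. Hence (6) shows that $\omega$ is analytic on $(-c,c)$, increases with $|t|$ there, and exceeds $y_0/\lambda$. Also
$$\mathcal Cp=u/\lambda-\mathcal Cv,\qquad\mathcal Cg=\lambda\omega-v. \tag{8}$$

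**Lemma 1:**

1) We have $g\ge0$ on $(0,\pi)$ and $p\ge0$ on the circle.

2) For each $c\in(0,\pi)$ there is a unique $b(c)\in(0,c)$ with $\lambda(b(c),c)=\theta$. The function $b(c)$ is smooth and satisfies $b(c)\le\pi\theta$ and $b'(c)=L^2/(2\theta)$.

*Proof:* 1) By (8), $g=-\mathcal Cp$ on $B$ and $\lambda p=\mathcal Cg$ on $A$. With $g_B=1_Bg$, it follows that
$$\lambda g_B=Tg_B+g_0,\qquad g_0=-1_B\,\mathcal C\big(1_A\mathcal C(1_Mg)+\lambda1_Mp\big).$$
Both $g$ and $p$ are positive on $(b,c)$. Two applications of (S1) give $g_0>0$ on $(0,b)$. Pairing with the leading odd eigenfunction $v_o$ yields
$$(\lambda-\lambda_o)\langle g_B,v_o\rangle=\langle g_0,v_o\rangle>0 .$$
Thus the continuous function $\lambda-\lambda_o$ never vanishes on the connected set $\{0<b<c<\pi\}$. We have $\lambda\ge b/\pi$, whereas $\lambda_o=O(b^3)$ as $b\to0$ with $c$ fixed. Hence $\lambda_o<\lambda$ everywhere, and
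$$g_B=\sum_{k\ge0}\lambda^{-k-1}T^kg_0\ge0\quad\text{on }(0,b).$$
Finally, $p=\mathcal Cg/\lambda\ge0$ on $A$ by (S1).

2) After rescaling $(0,b)$ to a fixed interval, the kernel depends smoothly on $(b,c)$. So do its simple eigenvalue and eigenfunction. Differentiating the eigenvalue equation and pairing with $v$ gives
$$\partial_b\lambda=\frac{\lambda\,v(b-)^2}{\pi\|v\|^2}>0,\qquad\partial_c\lambda=-\frac{L^2}{\pi\|v\|^2}. \tag{9}$$
Clearly $\lambda\to0$ as $b\to0$. We show that $\lambda\to1$ as $b\to c$.

Let $R$ map the disc conformally onto the sector $\{\delta<\arg z<\pi/2\}$, taking $\{|t|<c\}$ to the ray of argument $\delta$, $A$ to the imaginary axis, and the real diameter into the unit circle. Then $R+1/R$ belongs to the Hardy space $H^2$ and is real on the diameter. Its boundary real part $f$ is even, vanishes on $A$, and satisfies $|\mathcal Cf|\le f\tan\delta$ on $\{|t|<c\}$. Since $1_Bf\to f$ in $L^2$ as $b\to c$, (7) gives $\liminf\lambda\ge1-\tan^2\delta$. Now let $\delta\to0$.

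The assertions follow from (9), the implicit function theorem, and $\lambda\ge b/\pi$. ∎

In particular, (3) defines $\kappa\in(0,1)$, and $\psi=2b(\pi/2)/\pi$.

*2) The Free Boundary:* Fix $c$, take $b=b(c)$, and define
$$a=\frac{L^2}{2\theta}=b'(c),\qquad\alpha=a\Big(1-\frac c\pi\Big)+\frac b\pi. \tag{10}$$

**Lemma 2:** There is a smooth even function $\bar y(x)\in(y_0,\sqrt2]$, nondecreasing in $|x|$, with graph $\Gamma$, for which the following holds. On $D=\{0<y<\bar y(x)\}$ there is a holomorphic function $W$, continuous on $\overline D$, with $W(-\bar z)=\overline{W(z)}$ and the following properties.

1) The function $w=\operatorname{Re}W$ equals $(a-x^2/2\theta)_+$ on $\mathbb R$ and $1+y^2/2$ on $\Gamma$.

2) Extend $w$ by $1+y^2/2$ above $\Gamma$, and then evenly in $y$. The extension is subharmonic on $\mathbb C$. The function $w-y^2/2$ takes values in $[0,1]$ and is uniformly Hölder continuous of order $1/2$.

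3) The function $\Psi(z)=W(z)+z^2/2\theta$ satisfies
$$\Psi(iy_0)=\alpha<1,\qquad\Psi'(iy_0)=0,\qquad\Psi''(iy_0)>0 .$$
Moreover, $\operatorname{Re}\Psi(x+iy_0)$ increases strictly with $|x|$.

*Proof:* Put $z(\zeta)=iSv(\zeta)$. Its boundary values are $-\mathcal Cv+iv$, and $z(0)=iy_0$. It extends analytically across the circle except at $e^{\pm ib}$. There $v$ jumps, and $\operatorname{Re}z\to\mp\infty$ logarithmically.

By (S2), as $t$ runs from $b$ to $2\pi-b$, $z$ increases along the real axis from $-\infty$ to $\infty$. The arc $A$ corresponds to $(-L,L)$. On $B$ we have $\operatorname{Re}z=\mathcal Cp$, which decreases strictly from $\infty$ to $-\infty$ by Lemma 1 and (S2). Thus $B$ is mapped onto a graph $\Gamma$ of height $v=\omega$, which has the stated properties. The boundary of $D$ is traversed once. The argument principle, applied to $1/(z+i)$, shows that $z$ maps the disc conformally onto $D$.

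Define $W$ by $W(0)=a$ and
$$W'(z(\zeta))=\frac{Su(\zeta)-iy_0}{\theta}. \tag{11}$$
Its symmetry follows from the parities of $u$ and $v$. The right side is analytic across the circle except for logarithmic singularities at $e^{\pm ic}$, where $z'\ne0$. Hence $W'$ is bounded apart from logarithmic singularities at $\pm L$, and $W$ is continuous on $\overline D$. The boundary values of (11) give
$$w_x=u/\theta,\qquad w_y=\omega .$$

1) On $\mathbb R$, $w_x=-x/\theta$ for $|x|<L$ and $w_x=0$ for $|x|>L$. This gives the first formula. On $\Gamma$, $\nabla w=(0,y)$, so $w-y^2/2$ is constant there. As $x\to\infty$, we have $\bar y\to\sqrt2$ and $w_y\to\sqrt2$ uniformly in $y$. Hence $w\to2$ along $\Gamma$, and the constant is $1$.

2) In the disc, $w_y-y$ is the Poisson integral of $p\ge0$. Therefore $w-y^2/2$ increases on each vertical segment of $D$, from $w(x)\ge0$ to $1$. The extension is $C^1$ across $\Gamma$ and has nonnegative Laplacian on both sides. Across $\mathbb R\setminus\{\pm L\}$, its normal derivative jumps by $2w_y\ge0$. The points $\pm L$ are removable by continuity, so $w$ is subharmonic. Hölder continuity follows from the bound on $W'$.

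3) The harmonic function
$$\operatorname{Re}(W-zW'/2)=w-(xw_x+yw_y)/2$$
is bounded on $D$. Indeed, near $e^{\pm ib}$, $x$ grows logarithmically while $w_x=O(|\zeta-e^{\pm ib}|)$. Near $\pm L$, both $w_x$ and $yw_y$ are bounded. Its boundary values are $a$ on $A$, $0$ on $M$, and $1$ on $B$. By the mean value property, its value at $\zeta=0$ is $\alpha$. Since $W'(iy_0)=-iy_0/\theta$, that value is also $\Psi(iy_0)$. By 2), $\alpha\le1+y_0^2/2-y_0^2/2\theta<1$.

Finally, $z=iy_0-S(\mathcal Cv)$, so $\theta\Psi'(z(\zeta))=-Sg(\zeta)$. Both $\mathcal Cv$ and $g$ are odd, nonzero, and nonnegative on $(0,\pi)$. Their Poisson integrals are therefore positive in the upper half-disc and negative in the lower one. Thus $\operatorname{Re}\Psi'$ has the sign of $x$. Also $\Psi'(iy_0)=0$, and
$$\Psi''(iy_0)=\frac{\int g\sin t\,dm}{\theta\int(\mathcal Cv)\sin t\,dm}>0 .\qquad∎$$

### D. A Design Attaining the Exponent

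Take $c=\pi/2$, so that $2\alpha-a=\psi$ by (10). Let $N=\log n$ and $\tau=N^{-2}$. Define measures on $\mathbb R$ by
$$\mu(dx)=\big|e^{-NW(x)-x^2}\big|\,dx,\qquad\nu(dx)=\operatorname{Im}e^{-NW(x)-x^2}\,dx .$$
Then $|\nu|\le\mu\le e^{-x^2}dx$. The density of $\nu$ is odd, so $\nu(\mathbb R)=0$.

Let $\sigma$ be the image under $z\mapsto\operatorname{Re}z$ of the measure $|e^{-z^2}|\,|dz|$ on $\Gamma$. It does not depend on $n$. Its mass and second moment are finite because $\bar y$ is bounded and monotone on each half-line.

With $\varepsilon=\tau e^{-N}\sigma(\mathbb R)$, the following are probability measures for large $n$:
$$P_*=\tau\mu+(1-\tau\mu(\mathbb R))\delta_L,\qquad P_1=P_*+\tau\nu,\qquad P_0=\frac{P_*+\tau e^{-N}\sigma}{1+\varepsilon}.$$

**Algorithm 1** (strategy of sensor $j$)

1. Make a binary local decision $U_j$ by any fixed test for which $q_h=\Pr(U_j=1\mid H=h)$ satisfies $q_1>q_0$.
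2. Draw $\xi_j$ from $P_{U_j}$.
3. Transmit $X_j=\sqrt N(\xi_j-L)$.

*Proof of the upper bound in Theorem 1:* The average power is $O(N\tau)=O(1/\log n)$. After an affine change of variable, the fusion center observes $\xi_j$ in noise of variance $\theta/N$, and the eavesdropper observes it in noise of variance $1/N$.

*Privacy.* By Cauchy's theorem, for real $x'$,
$$\nu*\varphi_{1/N}(x')=\operatorname{Im}\int_\Gamma e^{-NW(z)-z^2}\varphi_{1/N}(z-x')\,dz .$$
On $\Gamma$, Lemma 2 gives $|e^{-NW(z)}\varphi_{1/N}(z-x')|=e^{-N}\varphi_{1/N}(x-x')$. Hence $\nu*\varphi_{1/N}\le e^{-N}\sigma*\varphi_{1/N}$, which means that
$$P_1*\varphi_{1/N}\le(1+\varepsilon)\,P_0*\varphi_{1/N}. \tag{12}$$
Given $h$, the law of $\xi_j$ is $(1-q_h)P_0+q_hP_1$. Since $0<q_1-q_0\le1-q_0$, these two mixtures also satisfy (12). Therefore
$$\sum_j\ell_j\le n\varepsilon=\sigma(\mathbb R)/N^2 .$$
For large $n$, Proposition 1 gives $r_E^{\min}=\gamma$. The eavesdropper's total variation distance is also at most $\sum_j\ell_j$.

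*Detection.* Let $r$ range over a fixed compact interval. Moving the contour to the line $y=y_0$, which lies in $D$, gives
$$\nu*\varphi_{\theta/N}(r/N)=\sqrt{\frac N{2\pi\theta}}\,e^{-r^2/(2\theta N)}\operatorname{Im}\int_{\mathbb R+iy_0}e^{-N\Psi(z)}e^{-z^2+rz/\theta}dz .$$
By Lemma 2 and Laplace's method, this equals
$$e^{-N\alpha}\left(\frac{e^{y_0^2}\sin(ry_0/\theta)}{\sqrt{\theta\Psi''(iy_0)}}+o(1)\right) \tag{13}$$
uniformly in $r$. Choose the interval so that the sine is at least $1/2$.

The signed measure $P_1-P_0-\tau\nu$ has total variation norm $O(\tau e^{-N})$, and $\alpha<1$. Hence the fusion center's two densities differ by at least $C^{-1}N^{-2}e^{-N\alpha}$ at the points $r/N$.

At these points, both densities are at most $C\sqrt Ne^{-Na}$. For $\mu$ and $\nu$ this follows from $w(x)+x^2/2\theta\ge a$. For the atom it follows from $L^2/2\theta=a$, and for $e^{-N}\sigma$ from $a=w(0)\le1$. The points fill an interval of length of order $1/N$, so
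$$\Delta_j\ge C^{-1}N^{-11/2}e^{-N(2\alpha-a)}=C^{-1}(\log n)^{-11/2}n^{-\psi}. \tag{14}$$
Now (1) gives the upper bound in (4). ∎

Taking $q_0=0$ and $q_1=1$ in (12) and (14) also proves the sharpness assertion of Theorem 2.

### E. The Converse

We first express the fusion center's noise kernel through the eavesdropper's kernel, up to a controlled error.

**Lemma 3:** Fix $c\in(0,\pi)$, and let $a,\alpha$ be as in (10). For large $N$ there is a decomposition $\varphi_{\theta/N}=k_N*\varphi_{1/N}+E_0$ on $\mathbb R$ with
$$\|k_N\|_1\le N^Ce^{N(1-\alpha)},\qquad|E_0(x)|\le N^C\Big(e^{-N(\alpha-a)}\varphi_{\theta/N}(x)+e^{-N\alpha-x^2/6}\Big).$$

*Proof:* We use Hörmander's theorem [18, Theorem 4.4.2] in the following form. If $\Phi$ is subharmonic on $\mathbb C$ and $\int|f_0|^2e^{-\Phi}<\infty$, then $\bar\partial s=f_0$ has a solution with
$$\int|s|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f_0|^2e^{-\Phi},$$
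where the integrals are with respect to area.

*Step 1: an entire function with growth $Nw$.* Let $z_0=iy_0$. Take a smooth cutoff $\chi$ which equals $1$ for $|z-z_0|\le1/(2N)$, vanishes for $|z-z_0|\ge1/N$, and has gradient $O(N)$. Apply the theorem with $f_0=\bar\partial\chi$ and $\Phi=(N-3)w+2\log|z-z_0|$.

The solution $s$ is holomorphic near $z_0$, and integrability forces $s(z_0)=0$. Thus $f=\chi-s$ is entire, $f(z_0)=1$, and
$$\int|f|^2e^{-(N-3)w}(1+|z|^2)^{-3}\le CN^2e^{-(N-3)w(z_0)} .$$
By Lemma 2, $Nw$ varies by $O(1)$ on the disc of radius $N^{-2}(1+|z|)^{-1}$ about $z$. The sub-mean-value inequality on that disc gives
$$|f(z)|^2\le N^C(1+|z|)^Ce^{(N-3)(w(z)-w(z_0))}.$$

Put $f_1(z)=f(z)\overline{f(-\bar z)}$ and $F(z)=e^{-z^2}(f_1(z)+f_1(-z))$. Then $F$ is entire and even, is nonnegative on the imaginary axis, and has $F(z_0)\ge1$. The symmetries of $w$ and the bound $w\ge y^2/2$ give
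$$|F(z)|\le N^Ce^{N(w(z)-w(z_0))-|z|^2/4}.$$

*Step 2: splitting the kernel.* Cauchy's estimate shows that $F(iy)\ge1/2$ for $|y-y_0|\le N^{-C}$. Hence
$$I=\int_0^\infty yF(iy)e^{-Ny^2/2\theta}dy\ge N^{-C}e^{-Ny_0^2/2\theta}.$$
The integral converges because $\theta<1$. Define the even entire function
$$J(z)=-\frac1I\int_0^z\zeta F(\zeta)e^{N\zeta^2/2\theta}d\zeta .$$
Since $\alpha=w(z_0)-y_0^2/2\theta$,
$$|J'(z)|\le N^C\exp\Big(N\Big(w(z)-\alpha+\frac{x^2-y^2}{2\theta}\Big)-\frac{|z|^2}5\Big). \tag{15}$$
We have $J(0)=0$ and $J(iy)\to1$ as $y\to\infty$. By (15), also $J(x+iy)\to1$ for each fixed $x$.

Set $E_0=\varphi_{\theta/N}J$ and $E_1=\varphi_{\theta/N}(1-J)$. On the real axis, $w+x^2/2\theta=\max(a,x^2/2\theta)$. Integrating (15) from $0$ to $x$ gives
$$|J(x)|\le N^Ce^{-N\alpha}\big(e^{Na}+|x|e^{Nx^2/2\theta-x^2/5}\big),$$
which proves the bound on $E_0$.

For $y\ge0$, integrate (15) from $z$ to $x+i\infty$ and use $w\le1+y^2/2$ and $\theta<1$. This gives
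$$|E_1(z)|\le N^Ce^{N(1-\alpha)+Ny^2/2-|z|^2/5}.$$
By evenness, the bound holds on all of $\mathbb C$.

*Step 3: deconvolution.* In $\widehat E_1(\xi)=\int E_1(x)e^{-i\xi x}dx$ and in its derivative, move the contour to $y=-\xi/N$. The function $\widehat k_N(\xi)=e^{\xi^2/2N}\widehat E_1(\xi)$ then satisfies
$$|\widehat k_N(\xi)|+|\widehat k_N'(\xi)|\le N^Ce^{N(1-\alpha)}(1+|\xi|)e^{-\xi^2/(5N^2)} .$$
Its inverse transform satisfies $k_N*\varphi_{1/N}=E_1$. The inequality $\|k_N\|_1\le C(\|\widehat k_N\|_2+\|\widehat k_N'\|_2)$ completes the proof. ∎

The design used only $c=\pi/2$. The converse needs other values of $c$ to cover all sizes of the likelihood ratio.

**Lemma 4:** For every $s\in(0,\psi/2)$ there is $c\in(0,\pi)$ with $\alpha-a=s$ and $\alpha\ge\psi-s$.

*Proof:* Consider $(b(c)-\pi s)/c$ on $(0,\pi)$. It tends to $-\infty$ as $c\to0$. As $c\to\pi$, (6) and $b\le\pi\theta$ give
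$$L\le\frac{\sqrt2\sin c}{\cos\pi\theta-\cos c}\to0,$$
so $b'(c)\to0$. Also $b(c)\ge b(\pi/2)>\pi s$ for $c\ge\pi/2$. The ratio therefore decreases near $\pi$ and attains its maximum at an interior point $c$.

The tangent to the graph of $b$ at this point passes through $(0,\pi s)$ and lies above the whole graph. Its slope is $a$, so (10) gives
$$\alpha-a=\frac{b-ac}\pi=s,\qquad\alpha+s=\frac2\pi\Big(b+a\Big(\frac\pi2-c\Big)\Big)\ge\frac2\pi b\Big(\frac\pi2\Big)=\psi .\qquad∎$$

*Proof of Theorem 2:* Assume $P\ne Q$ and write $\|(Q-P)*\varphi_1\|_1=e^{-N}$. Since $\Delta\le2$, we may assume that $N$ is large. Rescale the line by $N^{-1/2}$. This preserves both distances and changes the noise variances to $1/N$ and $\theta/N$. Put
$$d=(Q-P)*\varphi_{\theta/N},\qquad\bar f=(P+Q)*\varphi_{\theta/N}.$$

Choose an integer $k_0\ge1$ such that $\delta=\psi/(2k_0+2)<\eta/2$. Apply Lemmas 3 and 4 with $s=k\delta$ for $k=1,\dots,k_0$. With one common factor $\Pi=N^C$, we obtain functions $R_k\ge0$ such that
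$$|d|\le\Pi e^{-Nk\delta}\bar f+R_k,\qquad\|R_k\|_1\le\Pi e^{-N(\psi-k\delta)} .$$

The sets $\mathcal S_k=\{|d|>2\Pi e^{-Nk\delta}\bar f\}$ increase with $k$, and $\mathcal S_0$ is empty. On $\mathcal S_k\setminus\mathcal S_{k-1}$, we have $|d|\le2R_k$ and $|d|/\bar f\le2\Pi e^{-N(k-1)\delta}$. This set contributes at most $4\Pi^2e^{-N(\psi-\delta)}$ to $\int d^2/\bar f$. The complement of $\mathcal S_{k_0}$ contributes at most $8\Pi^2e^{-N(\psi-2\delta)}$. Summing proves (5). Sharpness was shown in Section III-D. ∎

*Proof of the lower bound in Theorem 1:* Consider any design with $r_E^{\min}=\gamma$. We first bound each $\rho_j$ away from zero.

Since $\ell_j\le\log\Lambda$, the two laws of $Z_j$ can be coupled to agree with probability at least $1/\Lambda$. Extend this coupling to inputs $X\sim Q_{j,0}$ and $X'\sim Q_{j,1}$ and their noises. Choose $R$ with $\Pr(|G_j'|>R)\le1/(4\Lambda)$. Then $|X-X'|\le2R$ with probability at least $1/(2\Lambda)$. Joint concavity of the affinity gives
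$$\rho_j\ge\mathbb E\,e^{-(X-X')^2/8\theta}\ge\frac{e^{-R^2/2\theta}}{2\Lambda}.$$
Hence $-\log\rho_j\le C(1-\rho_j)$, and (1) yields
$$-\log r_F\le C+C\sum_j\Delta_j . \tag{16}$$
By Theorem 2, Proposition 1, and Jensen's inequality,
$$\sum_j\Delta_j\le C\sum_j\ell_j^{\psi-\eta}\le Cn\Big(\frac{\log\Lambda}n\Big)^{\psi-\eta}\le Cn^{\kappa+\eta}.$$
Since $\eta$ is arbitrary, the lower bound in (4) follows. ∎

### F. When Vanishing Error Is Impossible

*Proof of part 2) of Theorem 1:* If $\theta\ge1$, the fusion center's densities arise from the eavesdropper's by further convolution. They therefore also satisfy $F_1\le\Lambda F_0$. Then $\int\min(F_0,F_1)\ge1/\Lambda$, and $r_F$ is bounded below.

If $\theta<1$ and the inputs obey a fixed peak constraint, the Appendix shows that (5) holds with exponent $1$. Hence $\sum_j\Delta_j\le C\log\Lambda$, and (16) completes the proof. ∎

In particular, no fixed finite constellation achieves vanishing error under maximum privacy. Algorithm 1 avoids this obstruction by rare transmissions with amplitude of order $\sqrt{\log n}$.

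*Remark 2:* Algorithm 1 needs only a lower bound on the eavesdropper's noise variance, since (12) is preserved by further convolution.

*Remark 3:* The bounds (4) extend, with the same $\kappa$, to finitely many hypotheses with distinct observation laws, under the following conditions:

- The costs are $c_E(u,h)=c_h1\{u\ne h\}$ with $c_h>0$.
- The hypothesis $0$ uniquely maximizes $p_H(h)c_h$.
- The observation law under $0$ is outside the convex hull of the other laws.

Maximum privacy then means $p_H(h)c_hF_h\le p_H(0)c_0F_0$ for all $h$, so the converse applies to the pair $(0,1)$. A separating hyperplane, slightly perturbed, gives a randomized binary local decision whose probabilities $q_h$ are distinct, with $q_0$ the smallest. The privacy proof applies to every pair $(0,h)$, and (14) applies to every pair of hypotheses. A union bound gives the result.

## IV. NUMERICAL STUDY

Equation (3) gives elementary bounds on $\kappa$. Let $b=\pi(1-\kappa)/2$. Evaluating (2) on the diagonal yields
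$$K_{\pi/2}(t,t)=\frac12+\frac{\sec t+\cot t\,\operatorname{arsinh}(\tan t)}\pi .$$
The kernel increases in both arguments, so it is at least $K_{\pi/2}(0,0)=1/2+2/\pi$. Its largest eigenvalue is at most its trace, and $\cot t\,\operatorname{arsinh}(\tan t)\le1$. Therefore
$$\frac b{2\pi}+\frac{2b}{\pi^2}\le\theta\le\frac b{2\pi}+\frac{b+\operatorname{arsinh}(\tan b)}{\pi^2}. \tag{17}$$
In particular,
$$\kappa(\theta)\ge1-\frac{4\pi}{\pi+4}\,\theta,$$
with equality up to $O(\theta^3)$ as $\theta\to0$. Together with $\kappa>0$, this shows that the optimal exponent exceeds the value $(1-2\theta)_+$ of Remark 1 for every $\theta\in(0,1)$.

TABLE I. BOUNDS ON THE OPTIMAL EXPONENT FROM (17)

| $\theta$ | Noise advantage | $(1-2\theta)_+$ | Interval containing $\kappa(\theta)$ |
|---|---|---|---|
| 0.5 | 3 dB | 0 | [0.120, 0.216] |
| 0.25 | 6 dB | 0.5 | [0.560, 0.571] |
| 0.1 | 10 dB | 0.8 | [0.824, 0.825] |
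| 0.01 | 20 dB | 0.98 | [0.982, 0.983] |

## V. CONCLUSION

Messages which are useless to an eavesdropper in the Bayesian sense of [1] can let the fusion center decide almost without error, even when all of them are intercepted. Over Gaussian links with an average power constraint and a unique best prior guess, this is possible exactly when the fusion center has the smaller noise. The optimal risk is then $\exp(-n^{\kappa(\theta)+o(1)})$, with $\kappa$ given by (3). Identical sensors, each making one binary decision followed by a randomized modulation, attain this exponent. The factor $n^{o(1)}$, and the optimal decay at a fixed privacy level below $\gamma$, are not determined here.

## APPENDIX

Let $P\ne Q$ be supported in $[-x_{\max},x_{\max}]$. Put $\nu=Q-P$ and $\|\nu*\varphi_1\|_1=e^{-N}$. We show that $\Delta(P*\varphi_\theta,Q*\varphi_\theta)\le Ce^{-N}$, and may assume that $N$ is large.

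As in [14], Jensen's inequality gives $1/(P*\varphi_\theta)(x)\le\int P(dx_0)/\varphi_\theta(x-x_0)$. After a translation, it therefore suffices to bound $\int(\nu*\varphi_\theta)^2/\varphi_\theta$ for $\nu$ supported in $[-2x_{\max},2x_{\max}]$.

With $\mathcal M(z)=\int e^{zx}\nu(dx)$, Gaussian integration gives
$$\int\frac{(\nu*\varphi_\theta)^2}{\varphi_\theta}=\iint e^{xx'/\theta}\nu(dx)\nu(dx')=\frac\theta\pi\int_{\mathbb C}|\mathcal M(z)|^2e^{-\theta|z|^2}dx\,dy. \tag{18}$$
We have $|\mathcal M(z)|\le2e^{2x_{\max}|z|}$. Also $\mathcal M(z)=e^{-z^2/2}\int e^{zx}\,\nu*\varphi_1(x)\,dx$, so Hölder's inequality gives $|\mathcal M(z)|\le Ce^{-0.9N+C|z|^2}$. Hence $|\mathcal M|\le e^{-0.8N}$ on $|z|\le\delta\sqrt N$ for a small constant $\delta>0$.

Apply Hadamard's three-circles theorem with radii $\delta\sqrt N$, $2\sqrt{N/\theta}$, and $N^{3/4}$. The outer circle has weight $O(1/\log N)$, so $|\mathcal M|\le e^{-N/2}$ on $|z|\le2\sqrt{N/\theta}$. This disc contributes at most $e^{-N}$ to (18), and its complement contributes at most $Ce^{-2N}$. ∎
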